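# Sharp error bounds and convergence rates for convex interval valued optimization on Hadamard manifolds with degenerate curvature

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Recently, Nguyen et al. proposed a steepest descent method and a penalty approach for interval valued optimization on Hadamard manifolds. We determine how far their results can be quantified for convex problems, on any Hadamard manifold of dimension at least two, at efficient points that minimize neither endpoint of the objective. The answer depends on two orders of vanishing of the curvature at the point, $m$ and $\nu$. If $m<\infty$ and the endpoints have locally Lipschitz gradients, the $\varepsilon$-solution sets have diameter $D(\varepsilon)=O(\varepsilon^{1/(2m+4)})$, and steepest descent iterates that accumulate at the point converge to it at the rate $k^{-1/(2m+2)}$. If $\nu<\infty$, then $\int_0 D(\varepsilon)^{\nu+2}\,d\varepsilon/\varepsilon<\infty$ without any smoothness. Examples at every point of every such manifold show that none of these conclusions can be improved. The two orders can differ in dimension three. For interval valued constraints, we also show that there may be no penalty parameter that preserves all efficient points, even under Slater's condition.

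## 1. Introduction

Interval valued objectives model problems whose data are known only within bounds, and Hadamard manifolds allow convexity to be used without a linear structure. Nguyen, Chang, Hu and Chen combined the two settings in [1,2]. In [1], they studied the accumulation points of a steepest descent method and introduced a penalty function for interval valued constraints. They left the full convergence of the method open, and their penalty parameter depends on the point to be preserved.

We briefly review the related literature. For differentiable endpoints, the method is the two-objective case of that of Fliege and Svaiter [3]. Bento et al. [4] proved full convergence for quasi-convex objectives in nonnegative curvature. Ferreira et al. [5] allowed any lower curvature bound and obtained complexity estimates of the Euclidean orders. Wang et al. [6] removed the curvature bound, given an accumulation point, for inexact directions that are convex combinations of negative gradients. They also obtained linear rates under a Kurdyka–Łojasiewicz-like hypothesis. Such growth hypotheses on the objective are the usual source of rates for iterates [7]. Likewise, Scieur et al. [8] derive strong convexity of sublevel sets from strong convexity of the function.

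Our starting point is Lemma 2.5 of [1], which asserts that $y\mapsto\langle v,\exp_x^{-1}y\rangle$ is affine. This is known to fail on curved manifolds [9,10]. The closest earlier result is due to Criscitiello and Boumal [11, Proposition 55]: on hyperbolic space, the Hessian of a $C^3$ convex function can vanish only at critical points. Their Section 8 gives a related obstruction to convex interpolation.

In this paper, we measure the failure of that lemma on an arbitrary Hadamard manifold, where the curvature may vanish. At each point we define two orders $m$ and $\nu$ with $m\le\nu\le2m$. They are zero in negative curvature and infinite in Euclidean space, and our main concern is the range in between. Let $x^*$ be an efficient point of a convex problem that minimizes neither endpoint over the manifold, and suppose that the orders at $x^*$ are finite.

- For locally Lipschitz gradients, the $\varepsilon$-solution sets have diameter $O(\varepsilon^{1/(2m+4)})$ (Theorem 3.1).
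- Without smoothness, the diameters satisfy an integral condition with exponent $\nu+2$ (Theorem 3.2).
- For locally Lipschitz gradients, exact or inexact steepest descent converges at the rate $k^{-1/(2m+2)}$ whenever it accumulates at $x^*$ (Theorems 3.4 and 3.5).
- Suppose that Slater's condition holds, that the lower endpoint has a locally Lipschitz gradient, and that $x^*$ minimizes it over the feasible set. Then the efficient points lost by the penalty with parameter $l$ lie within $O(l^{-1/(2m+3)})$ of $x^*$ (Theorems 4.1 and 4.2).

Each statement is matched by an example at the given point of the given manifold. We also characterize the manifolds on which the value at such an efficient point is never attained elsewhere (Theorem 3.3). Measuring flatness by orders of contact along lines is an idea from the theory of convex hypersurfaces of finite type [12].

Section 2 introduces the two orders and the basic constructions. Section 3 treats unconstrained problems, Section 4 treats the penalty approach, and Section 5 lists open questions.

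## 2. Preliminaries

### 2.1. Riemannian interval valued functions

Throughout, $\mathcal M$ is a smooth Hadamard manifold of dimension at least two, and convex means geodesically convex. Real valued convex functions on $\mathcal M$ are locally Lipschitz and have subgradients. The distance to a closed convex set is convex, the projection onto it is $1$-Lipschitz, and $d(\cdot,x)^2$ has second derivative at least $2$ along unit speed geodesics [13]. The positive constants $c,C$ may change from line to line. They may depend on the manifold, the problem and the parameters of the algorithm.

A Riemannian interval valued function (RIVF) is $f=[\underline f,\overline f]$ with $\underline f\le\overline f$. It is called convex, or $C^\infty$, if both endpoints are. For intervals, $A\preceq_{LU}B$ means $\underline a\le\underline b$ and $\overline a\le\overline b$, and $A\prec_{LU}B$ means in addition that $A\ne B$. A real number is added to an interval by adding it to both endpoints.

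**Definition 2.1:** A point $x^*$ is *efficient* if no $x$ satisfies $f(x)\prec_{LU}f(x^*)$. It is *regular* if it minimizes neither $\underline f$ nor $\overline f$ on $\mathcal M$. We put
$$S_\varepsilon=\{x\in\mathcal M\mid f(x)\preceq_{LU}f(x^*)+\varepsilon\},\qquad D(\varepsilon)=\operatorname{diam}S_\varepsilon .$$

Regularity cannot be dropped from our results. On every $\mathcal M$, the function $f=d(\cdot,x^*)^{2q}+[0,1]$ has $D(\varepsilon)=2\varepsilon^{1/(2q)}$, with $q$ arbitrarily large.

### 2.2. Two orders of vanishing of the curvature

Along a unit speed geodesic $\gamma$, we identify tangent spaces by parallel transport and put $Q(t)w=-R(w,\gamma')\gamma'$. Then $Q(t)$ is symmetric and positive semidefinite, $Q\gamma'=0$, and Jacobi fields solve $J''=QJ$. For a unit vector $N\perp\gamma'$, the sectional curvature of the plane of $\gamma'$ and $N$ is $-\langle QN,N\rangle$. The constant field $N$ is a *parallel normal Jacobi field* on an interval exactly when $QN=0$ there.

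**Definition 2.2:** For an orthonormal pair $(T,N)$ in $T_x\mathcal M$, let $Q$ belong to $\gamma(t)=\exp_x(tT)$. With ord denoting the order of vanishing at $t=0$, define
$$m(x)=\sup_{(T,N)}\operatorname{ord}\,Q(t)N,\qquad \nu(x)=\sup_{(T,N)}\operatorname{ord}\,\langle Q(t)N,N\rangle .$$

**Lemma 2.1:** *Both suprema are attained, $\nu(x)$ is even or infinite, and $m(x)\le\nu(x)\le2m(x)$.*

**Proof:** The pairs of order at least $j$ form compact sets that decrease with $j$, so the suprema are attained. A nonnegative function has even or infinite order. The inequalities follow from $\langle QN,N\rangle\le|QN|$ and $|QN|^2\le\|Q\|\langle QN,N\rangle$. □

Thus $m(x)=0$ exactly when all sectional curvatures at $x$ are negative. If $\mathcal M$ is analytic, then $m(x)=\infty$ exactly when some geodesic through $x$ carries a nonzero parallel normal Jacobi field.

**Example 2.1:** For even $j\ge0$, the metric $dr^2+(r+r^{j+3})^2d\theta^2$ on the plane has curvature $-(j+2)(j+3)r^j/(1+r^{j+2})$. Hence $m=\nu=j$ at the origin.

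**Example 2.2 ($m=1$, $\nu=2$):** Near $0\in\mathbb R^3$, consider
$$g=dx_3^2+(1+x_3^2)(dx_1^2+dx_2^2)+x_3(x_1dx_1+x_2dx_2)(x_1dx_2-x_2dx_1).$$
The Christoffel symbols are $O(|x|)$, so the second derivatives of $g$ give the curvature up to $O(|x|^2)$. In the basis $e_1\wedge e_2,\ e_1\wedge e_3,\ e_2\wedge e_3$, minus the curvature operator is
$$\begin{pmatrix}0&-x_1&-x_2\\-x_1&1&0\\-x_2&0&1\end{pmatrix}+O(|x|^2).\tag{1}$$
Thus the sectional curvatures satisfy $K\le Cr^2$, where $r$ is the distance from $0$.

On a small ball $r<r_0$, put $u=r^4/(r_0^2-r^2)$, so that $\operatorname{Hess}u\ge2r^2r_0^{-2}g$. The metric $e^{2u}g$ is complete on this ball. By the conformal change formula, its curvature on a plane $\Pi$ satisfies
$$e^{2u}\widetilde K\le K-\operatorname{tr}_\Pi\operatorname{Hess}u\le0$$
if $r_0$ is small. We obtain a Hadamard manifold, and (1) still holds because $u=O(r^4)$.

The only plane of zero curvature at $0$ is $\operatorname{span}(e_1,e_2)$. For every orthonormal pair in it, (1) gives $\langle Q(t)N,e_3\rangle=\pm t+O(t^2)$. Hence $m(0)=1$, and $\nu(0)=2$ by Lemma 2.1.

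**Example 2.3 ($m=\nu=2$ everywhere):** We use a solvable group of the kind studied by Heintze [14]. Let $\mathcal M$ be the simply connected Lie group with orthonormal left invariant fields $H,X,Y$ satisfying
$$[X,Y]=0,\qquad[H,X]=6X-8Y,\qquad[H,Y]=12X+9Y.$$
Let $A_+$ and $A_-$ be the symmetric and skew parts of $\operatorname{ad}_H$ on $\operatorname{span}(X,Y)$. For $V,V'$ in this span, Koszul's formula gives
$$\nabla_HH=0,\quad\nabla_HV=A_-V,\quad\nabla_VH=-A_+V,\quad\nabla_VV'=\langle A_+V,V'\rangle H.$$
Hence $-R(\cdot,H)H=A_+^2+[A_+,A_-]=\operatorname{diag}(0,125)$, $R(X,Y)H=0$, and the plane of $X,Y$ has curvature $-\det A_+=-50$. Minus the curvature operator is therefore $\operatorname{diag}(0,125,50)$ in the basis $H\wedge X,\ H\wedge Y,\ X\wedge Y$, and $\mathcal M$ is a Hadamard manifold.

Up to sign, the only pairs of positive order are $T=\lambda H+\mu X$, $N=-\mu H+\lambda X$. Since $\nabla_TY=10\lambda X+2\mu H$, the parallel bivector $T\wedge N$ has components $10\lambda t+O(t^2)$ and $-2\mu t+O(t^2)$ along $H\wedge Y$ and $X\wedge Y$. This gives $\nu=2$. The component of $QN$ orthogonal to $T$ and $N$ is $(1250\lambda^2-100\mu^2)t+O(t^2)$. Choosing $25\lambda^2=2\mu^2$ gives $m=2$.

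**Lemma 2.2:** *Let $F(t,\theta)$ be smooth and vector valued, with $\theta$ in a compact set. If $\operatorname{ord}F(\cdot,\theta)\le j$ for all $\theta$, then $\int_{\ell/4}^{\ell/2}|F(t,\theta)|\,dt\ge c\ell^{j+1}$ for all small $\ell>0$, uniformly in $\theta$.*

**Proof:** Write $F=\sum_{i\le j}a_i(\theta)t^i+O(t^{j+1})$. By compactness, $\sum_i|a_i|\ge c$. Rescaling $t$ by $\ell$ and using the equivalence of norms on polynomials of degree at most $j$, the integral is at least $c\ell\sum_i|a_i|\ell^i-C\ell^{j+2}$. □

### 2.3. Convex functions near a geodesic

Fix $x^*$ and an orthonormal pair $(T,N)$ there, and let $\gamma(t)=\exp_{x^*}(tT)$. We use the Fermi coordinates $(t,s)\mapsto\exp_{\gamma(t)}s$, where $s\perp T$. Then $\gamma(t)$ is the projection onto $\gamma$ and $|s|$ is the distance to $\gamma$. Put $\Psi=(1+t^2)|s|^2$.

**Lemma 2.3:** *Along every unit speed geodesic in a small ball about $x^*$, with $\mathcal E=|s|^2+|\dot s|^2$, we have*
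$$\ddot t=O(\mathcal E),\qquad\ddot s=\dot t^{\,2}Q(t)s+O(\mathcal E),\qquad\ddot\Psi\ge\mathcal E.\tag{2}$$

**Proof:** In Fermi coordinates, $g_{tt}=1+\langle Qs,s\rangle+O(|s|^3)$, $g_{ti}=O(|s|^2)$ and $g_{ij}=\delta_{ij}+O(|s|^2)$; see [15]. Hence all Christoffel symbols are $O(|s|)$, while $\Gamma^t_{tt}=O(|s|^2)$ and $\Gamma^i_{tt}=-(Qs)_i+O(|s|^2)$. This gives the first two formulas, and also $\dot t^{\,2}=1+O(\mathcal E)$. Since $Q\ge0$,
$$\ddot\Psi=2\dot t^{\,2}|s|^2+2(1+t^2)\big(|\dot s|^2+\langle s,\ddot s\rangle\big)+8t\dot t\langle s,\dot s\rangle+2t\ddot t|s|^2\ge\big(2-C|t|-C|s|\big)\mathcal E.\qquad\square$$

**Lemma 2.4:** *Let $\varphi_\pm$ be convex on a ball about $x^*$, with $\varphi_\pm(x^*)=0$ and $\varphi_++\varphi_-\ge0$. Suppose that each takes a negative value. After a change outside a smaller ball, they extend to coercive convex functions on $\mathcal M$, which are $C^\infty$ if the original ones are. For a suitable constant $c_0$, $f=[\varphi_+,\varphi_-+c_0]$ is a convex RIVF with $x^*$ as a regular efficient point.*

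**Proof:** Let the ball have radius $4r$, and write $\rho=d(\cdot,x^*)$. Take a smooth $\chi\ge0$ equal to $1$ for $\rho\le2r$ and to $0$ for $\rho\ge3r$. Take a smooth convex $\vartheta$ that vanishes on $(-\infty,r^2]$ and has $\vartheta'>0$ elsewhere. Replace $\varphi_\pm$ by $\chi\varphi_\pm+C_1\vartheta(\rho^2)$.

These functions are convex where $\rho<2r$. Along unit speed geodesics, $(\chi\varphi_\pm)''\ge-C$ as distributions, and $(\vartheta(\rho^2))''\ge c$ where $\rho>3r/2$. They are therefore convex everywhere if $C_1$ is large. Their difference is bounded, which gives $c_0$. The point $x^*$ minimizes their sum but neither of them, so it is efficient and regular. □

**Proposition 2.1:** *Let $W''=-QW$, $W(0)=N$, $W'(0)=0$. Let $b$ be smooth, with $b(0)=b'(0)=0$ and $b''\ge|W'|^2$ near $0$. For large $A$, the functions*
$$\varphi_\pm=\pm\langle W(t),s\rangle+b(t)+A\Psi\tag{3}$$
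*satisfy the hypotheses of Lemma 2.4. For every integer $0\le j\le m(x^*)$, the pair $(T,N)$ can be chosen so that $b(t)=Bt^{2j+4}$ is admissible for some $B>0$.*

**Proof:** The equation for $W$ has the opposite sign to the Jacobi equation. By (2), the second derivative of $\langle W,s\rangle$ along a geodesic is
$$\langle W''+QW,s\rangle\dot t^{\,2}+2\langle W',\dot s\rangle\dot t+O(\mathcal E),$$
and its absolute value is at most $|W'|^2\dot t^{\,2}+C\mathcal E$. Hence
$$\ddot\varphi_\pm\ge(b''-|W'|^2)\dot t^{\,2}+(A-C)\mathcal E\ge0.$$
The sum is $2b+2A\Psi\ge0$, and the gradients at $x^*$ are $\pm N\ne0$.

For the last claim, choose the pair so that $QN=O(|t|^j)$. The field $V=W-N$ solves $V''=-QV-QN$ with zero initial data. Thus $W'=V'=O(|t|^{j+1})$. □

## 3. Unconstrained interval valued problems

### 3.1. Error bounds for smooth problems

**Lemma 3.1:** *Let $\varphi:\mathcal M\to\mathbb R$ be convex, with Lipschitz gradient near $x^*$ and $\xi=\operatorname{grad}\varphi(x^*)\ne0$. Suppose that $m=m(x^*)<\infty$. Then*
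$$\varphi(y)-\varphi(x^*)\ge c\min\{d(y,x^*)^{2m+4},\,d(y,x^*)\}\quad\text{whenever }\langle\xi,\exp_{x^*}^{-1}y\rangle\ge0.$$

**Proof:** For $z$ near $x^*$, put
$$\Delta_z(y)=\varphi(y)-\varphi(z)-\langle\operatorname{grad}\varphi(z),\exp_z^{-1}y\rangle\ge0.$$
On a fixed ball about $x^*$, the gradients of these functions have a common Lipschitz constant $L$, and $\operatorname{grad}\Delta_z(z)=0$. For $y,z$ near $x^*$, a gradient step of size $1/L$ from $y$ stays in the ball. This yields the classical inequality for nonnegative functions [16]:
$$|\operatorname{grad}\Delta_z(y)|^2\le2L\Delta_z(y).\tag{4}$$

Let $\gamma(t)=\exp_{x^*}(tT)$ with $|T|=1$. Let $Y(\cdot,\sigma)$ solve $Y''=QY$, $Y(\sigma,\sigma)=0$, $Y'(\sigma,\sigma)=I$. The differential of $\exp_{x^*}$ at $tT$ is $Z=Y(t,0)/t$. Constancy of the Wronskian gives $Y(0,t)=-Y(t,0)^\top$. Hence the differential of $\exp_{\gamma(t)}$ at $-tT$ is $Z^\top$. With $\eta=\operatorname{grad}\varphi(\gamma(t))$, we obtain
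$$\operatorname{grad}\Delta_{x^*}(\gamma(t))=\eta-Z^{-\top}\xi,\qquad\operatorname{grad}\Delta_{\gamma(t)}(x^*)=\xi-Z^{-1}\eta.$$
The function $a(t)=\Delta_{x^*}(\gamma(t))$ is convex and nondecreasing for $t\ge0$, and
$$\Delta_{x^*}(\gamma(t))+\Delta_{\gamma(t)}(x^*)=ta'(t)\le a(2t).$$
Applying (4) twice and eliminating $\eta$, we find for small $\ell$ that
$$|(Z^\top Z-I)\xi|^2\le Ca(\ell),\qquad0<t\le\ell/2.\tag{5}$$

Next, let $N\perp T$ be a unit vector. Write $Q(t)N=qt^j+O(t^{j+1})$, where $q\ne0$ and $j\le m$. For $\sigma\in\{0,t\}$, the field $V(\tau)=Y(\tau,\sigma)N-(\tau-\sigma)N$ solves $V''=QV+(\tau-\sigma)QN$ with zero data at $\sigma$. Thus $V=O(t^{j+3})$ on $[0,t]$. Integrating twice shows that $ZN-N$ and $Z^\top N-N$ both equal
$$\frac1t\int_0^t\tau(t-\tau)Q(\tau)N\,d\tau+O(t^{j+4})=\frac{qt^{j+2}}{(j+2)(j+3)}+O(t^{j+3}).$$
Therefore $(Z^\top Z-I)N=Z^\top(ZN-N)+(Z^\top N-N)$ has order exactly $j+2\le m+2$.

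Also $(Z^\top Z-I)T=0$. Let $\xi^\perp$ be the part of $\xi$ orthogonal to $T$. Lemma 2.2 and (5) give $a(\ell)\ge c|\xi^\perp|^2\ell^{2m+4}$ for $\ell\le\ell_0$, uniformly in $T$. If $\langle\xi,T\rangle\ge0$, then one of $|\xi^\perp|$ and $\langle\xi,T\rangle$ is at least $|\xi|/2$. Hence
$$\varphi(\gamma(\ell))-\varphi(x^*)=a(\ell)+\ell\langle\xi,T\rangle\ge c\ell^{2m+4},\qquad\ell\le\ell_0.$$
For $\ell>\ell_0$, convexity gives the lower bound $c\ell$. □

**Theorem 3.1:** *Let $x^*\in\mathcal M$ and $m=m(x^*)$.*

(i) *Suppose that $m<\infty$. If $x^*$ is a regular efficient point of a convex RIVF whose endpoints have Lipschitz gradients near $x^*$, then $D(\varepsilon)=O(\varepsilon^{1/(2m+4)})$ as $\varepsilon\to0$.*

(ii) *For every integer $0\le j\le m$, some $C^\infty$ convex RIVF has $x^*$ as a regular efficient point and satisfies $D(\varepsilon)\ge c\varepsilon^{1/(2j+4)}$ for small $\varepsilon$.*

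**Proof:** For (i), both gradients at $x^*$ are nonzero by regularity. By efficiency, in every direction at least one endpoint has a nonnegative derivative. Apply Lemma 3.1 to that endpoint.

For (ii), use Proposition 2.1 and Lemma 2.4. For small $\varepsilon$, we have $\gamma(t)\in S_\varepsilon$ whenever $Bt^{2j+4}\le\varepsilon$. □

### 3.2. Error bounds and uniqueness without smoothness

For $y\ne z$, let $\ell=d(y,z)$ and let $Q$ belong to the unit speed geodesic $\gamma$ from $y$ to $z$. Define
$$\kappa(y,z)=\ell\min_{N\perp\gamma',\ |N|=1}\int_{\ell/4}^{\ell/2}\langle Q(t)N,N\rangle\,dt,\qquad\kappa(y,y)=0.$$
This function is continuous. We write $[y,z]$ for the geodesic segment and $\operatorname{mid}(y,z)$ for its midpoint.

**Lemma 3.2:** *For $y,z,q$ in a fixed closed ball and $r=d(q,z)$,*
$$d\big(\operatorname{mid}(y,q),[y,z]\big)\le\frac r2\big(1-c\kappa(y,z)+Cr\big).$$

**Proof:** The left side is at most $r/2$ by convexity. Since $\kappa\le C\ell^2$, this settles the case $\ell\le r$. Assume that $r<\ell$, and write $\exp_z^{-1}q=a\gamma'+w$ with $w\perp\gamma'$.

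Let $J$ be the Jacobi field with $J(0)=0$ and $J(\ell)=w$. The midpoint map is smooth. Its differential in the second variable sends $a\gamma'+w$ to $\frac a2\gamma'+J(\ell/2)$. Hence $\operatorname{mid}(y,q)$ is within $|J(\ell/2)|+Cr^2$ of $\gamma((\ell+a)/2)\in[y,z]$. Taking $c$ so small that $c\kappa\le1$, it remains to prove
$$|J(\ell/2)|\le\tfrac12|w|(1-c\kappa).\tag{6}$$

We may assume $w\ne0$ and write $J=\rho e$ with $\rho=|J|$. The Jacobi equation gives $\rho''=\rho\,(|e'|^2+\langle Qe,e\rangle)\ge0$. On $[\ell/4,\ell/2]$ we have $\rho\ge c|w|$, because the differential of the exponential map and its inverse are bounded on compact sets. Thus
$$\frac{|w|}2-\rho(\ell/2)=\frac12\int_0^\ell\min\{t,\ell-t\}\rho''\,dt\ge c|w|\,\ell\int_{\ell/4}^{\ell/2}\big(|e'|^2+\langle Qe,e\rangle\big)dt.$$
With $N=e(\ell/4)$, on this interval we have
$$\langle QN,N\rangle\le2\langle Qe,e\rangle+C|e-N|^2\le2\langle Qe,e\rangle+C\ell\int_{\ell/4}^{\ell/2}|e'|^2dt.$$
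Integrating this inequality proves (6). □

**Theorem 3.2:** *Let $x^*\in\mathcal M$ and $\nu=\nu(x^*)$.*

(i) *If $\nu<\infty$ and $x^*$ is a regular efficient point of a convex RIVF, then for some $\varepsilon^*>0$,*
$$\int_0^{\varepsilon^*}D(\varepsilon)^{\nu+2}\,\frac{d\varepsilon}\varepsilon<\infty.$$

(ii) *Let $j$ be an even integer with $0\le j\le\nu$. Let $\omega:(0,1]\to(0,\infty)$ be nondecreasing, with $\int_0^1\omega(\varepsilon)^{j+2}d\varepsilon/\varepsilon<\infty$. Then some convex RIVF has $x^*$ as a regular efficient point and satisfies $D(\varepsilon)\ge\omega(\varepsilon)$ for small $\varepsilon$.*

**Proof:** (i) Having order at most $\nu$ is an open condition on orthonormal pairs. By compactness and Lemma 2.2, there is a closed ball $\mathcal B$ about $x^*$ on which
$$\kappa(y,z)\ge c\,d(y,z)^{\nu+2}.\tag{7}$$
Put $\varphi=\underline f-\underline f(x^*)$ and
$$\mathcal C=\{y\in\mathcal B\mid\overline f(y)\le\overline f(x^*)\},\qquad\mathcal C_\varepsilon=\{y\in\mathcal C\mid\varphi(y)\le\varepsilon\}.$$
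Efficiency gives $\varphi\ge0$ on $\mathcal C$. Regularity gives $q_0\in\mathcal B$ with $\varphi(q_0)=-u<0$. Set $\varepsilon_i=4^{-i-1}u$.

Given $q_i$, let $z_i$ be its projection onto $\mathcal C$ and let $r_i=d(q_i,z_i)$. Choose $y_i\in\mathcal C_{\varepsilon_i}$ with $d(y_i,z_i)\ge\frac12\operatorname{diam}\mathcal C_{\varepsilon_i}$, and put $q_{i+1}=\operatorname{mid}(y_i,q_i)$. Convexity gives
$$r_{i+1}\le r_i/2,\qquad2^{i+1}\varphi(q_{i+1})\le2^i\varphi(q_i)+2^i\varepsilon_i.$$
Hence $2^i\varphi(q_i)\le-u/2$. Since $\varphi(z_i)\ge0$ and $\varphi$ is Lipschitz on $\mathcal B$, it follows that $2^ir_i\ge c$. On the other hand, Lemma 3.2 gives
$$2^{i+1}r_{i+1}\le2^ir_i\exp\big(-c\kappa(y_i,z_i)+C2^{-i}\big).$$
Therefore
$$\sum_i\kappa(y_i,z_i)<\infty,\tag{8}$$
and (7) yields $\sum_i(\operatorname{diam}\mathcal C_{\varepsilon_i})^{\nu+2}<\infty$.

Finally, regularity gives a point of $\mathcal B$ at which $\overline f<\overline f(x^*)$. Moving any point of $S_\varepsilon\cap\mathcal B$ a distance $O(\varepsilon)$ towards it produces a point of $\mathcal C_{C\varepsilon}$. Thus
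$$\operatorname{diam}(S_\varepsilon\cap\mathcal B)\le\operatorname{diam}\mathcal C_{C\varepsilon}+C\varepsilon.$$
The right side tends to zero, so the convex set $S_\varepsilon$ lies in $\mathcal B$ for small $\varepsilon$. By monotonicity, convergence of the sum implies convergence of the integral.

(ii) Choose $(T,N)$ with $\langle Q(t)N,N\rangle\le Ct^j$, and use Fermi coordinates. The Cauchy–Schwarz inequality for $Q$ gives
$$|\langle Qs,N\rangle|\le\frac{\langle Qs,s\rangle}{4|s|}+|s|\langle QN,N\rangle.$$
Where $s\ne0$, the second derivative of $|s|$ along a geodesic is at least $\langle s,\ddot s\rangle/|s|$. By (2), the functions $\Lambda_\pm=\pm\langle N,s\rangle+|s|/4$ therefore satisfy
$$\ddot\Lambda_\pm\ge-C|s|t^j\dot t^{\,2}-C\mathcal E\qquad(s\ne0).\tag{9}$$
Thus the kink $|s|/4$ absorbs the part of $QN$ that the sectional curvature does not detect.

By (2), $\Theta=t^{j+2}+\Psi\ge0$ satisfies $\ddot\Theta\ge t^j\dot t^{\,2}$ on a small ball. Put $\lambda_i=\omega(2^{-i})^{j+2}$, a nonincreasing summable sequence, and define
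$$\psi=\sum_{i\ge0}\max\big\{0,\ 2^{-i}(\Theta-\lambda_i)+2\lambda_i|s|\big\},\qquad\varphi_\pm=\Lambda_\pm+A(\psi+\Psi).$$
The series converges uniformly on the ball, and its terms are convex. Where $2^{-i-1}<|s|<2^{1-i}$, the $i$th maximum equals its second entry, so $\psi-2^{-i}\Theta$ is locally convex there. For large $A$, independent of $i$, (2) and (9) show that $\Lambda_\pm+A(2^{-i}\Theta+\Psi)$ is also locally convex there. Hence $\varphi_\pm$ is locally convex off $\gamma$.

Along $\gamma$, the function $\varphi_\pm=A\psi$ is convex. Any other geodesic meets $\gamma$ at most once. At that point the derivative of $\varphi_\pm$ can only jump upwards, because $\varphi_\pm$ is the sum of a smooth function and a convex one. So $\varphi_\pm$ is convex on the ball.

Each term of $\psi$ vanishes near $x^*$, and the Lipschitz constants of the terms are summable. Hence $\psi=o(d(\cdot,x^*))$, and $\varphi_\pm$ has derivative $-3/4$ in the direction $\mp N$. Also $\varphi_++\varphi_-\ge0$, so Lemma 2.4 applies.

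If $i$ is large and $|t|\le\omega(2^{-i})$, the terms with index at most $i$ vanish at $\gamma(t)$. Then $\varphi_\pm(\gamma(t))\le A2^{-i}\lambda_i\le2^{-i-1}$. Thus $D(\varepsilon)\ge\omega(2^{-i})\ge\omega(\varepsilon)$ for $2^{-i-1}\le\varepsilon\le2^{-i}$. □

The origin in Example 2.2 and any point in Example 2.3 therefore have the same optimal error bounds for nonsmooth problems. For smooth problems, their optimal exponents are $1/6$ and $1/8$, respectively.

**Theorem 3.3:** *The following are equivalent.*

(i) *No geodesic segment of positive length carries a nonzero parallel normal Jacobi field.*

(ii) *For every convex RIVF and every regular efficient point $x^*$, the value $f(x^*)$ is attained only at $x^*$.*

(iii) *Statement (ii) holds for every $C^\infty$ convex RIVF.*

**Proof:** Under (i), $\kappa(y,z)>0$ for $y\ne z$, since $\langle QN,N\rangle=0$ implies $QN=0$. The proof of (8) did not use (7). By continuity and compactness, (8) forces $d(y_i,z_i)\to0$. Hence $\mathcal C_0=S_0\cap\mathcal B$ is a single point, and so is the convex set $S_0$. This proves (ii), which implies (iii).

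If (i) fails, let $x^*$ be the midpoint of such a segment and let $N$ be the normalized field. Then $W=N$ near $t=0$, so Proposition 2.1 allows $b=0$. The resulting RIVF is constant along $\gamma$ near $x^*$, and (iii) fails. □

### 3.3. Steepest descent method

Assume that the endpoints of $f$ are differentiable. The upper endpoint of its gH-directional derivative is
$$\overline{f'}(x,v)=\max\{\langle\operatorname{grad}\underline f(x),v\rangle,\ \langle\operatorname{grad}\overline f(x),v\rangle\}.$$
As in [1], let $v(x)$ minimize $h_x(v)=\overline{f'}(x,v)+\frac12|v|^2$, and let $h(x)$ be the minimum value. Then $-v(x)$ is the point of least norm on the segment between the two gradients, and $h(x)=-\frac12|v(x)|^2$; see [3,6].

**Algorithm 3.1 (cf. [1, Algorithms 3.1–3.3]):** Choose $x_0$, $\beta\in(0,1)$ and $\delta\in(0,1]$. While $v(x_k)\ne0$:

1. Choose $v_k$ with $h_{x_k}(v_k)\le\delta h(x_k)$.
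2. Let $t_k$ be the largest $t\in\{1,\frac12,\frac14,\dots\}$ with $f(\exp_{x_k}(tv_k))\preceq_{LU}f(x_k)+\beta t\,\overline{f'}(x_k,v_k)$.
3. Put $x_{k+1}=\exp_{x_k}(t_kv_k)$.

Let $k(\alpha)$ be the first index that passes the stopping test $h_{x_k}(v_k)>-\alpha$ of [1].

**Theorem 3.4:** *Let $f$ be a convex RIVF whose endpoints have locally Lipschitz gradients. Suppose that Algorithm 3.1 generates an infinite sequence with a regular accumulation point $x^*$, and that $m=m(x^*)<\infty$. Then $x^*$ is efficient, and*
$$d(x_k,x^*)=O\big(k^{-1/(2m+2)}\big),\qquad k(\alpha)=O\big(\alpha^{-(m+1)/(2m+3)}\big)$$
*as $k\to\infty$ and $\alpha\to0$.*

**Proof:** Put $p=2m+4$. Both endpoints decrease strictly to their values at $x^*$. Hence $E_k=(\underline f+\overline f)(x_k)-(\underline f+\overline f)(x^*)$ is positive and tends to zero. Step 1 gives
$$-\overline{f'}(x_k,v_k)\ge\tfrac12|v_k|^2+\tfrac\delta2|v(x_k)|^2.$$
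In particular, $v_k$ is bounded for those $k$ with $d(x_k,x^*)\le1$. For such $k$ and $0<t\le1$, each endpoint changes along $\exp_{x_k}(tv_k)$ by at most
$$t\,\overline{f'}(x_k,v_k)+\tfrac12Lt^2|v_k|^2\le t(1-Lt)\,\overline{f'}(x_k,v_k),$$
where $L$ is a Lipschitz constant for the gradients on a large ball. Thus $t_k\ge\min\{1,(1-\beta)/(2L)\}$, and
$$E_{k+1}\le E_k-c|v(x_k)|^2.\tag{10}$$

Passing to a subsequence that converges to $x^*$ gives $v(x^*)=0$. So, in every direction at $x^*$, some endpoint has a nonnegative derivative. Lemma 3.1 now shows that $x^*$ is efficient, that $x_k\to x^*$, and that $E_k\ge c\,d(x_k,x^*)^p$ for large $k$.

Write $-v(x_k)=\lambda_k\operatorname{grad}\underline f(x_k)+(1-\lambda_k)\operatorname{grad}\overline f(x_k)$. This vector tends to zero, while both gradients at $x^*$ are nonzero. Hence $\lambda_k$ eventually stays away from $0$ and $1$. Adding the convexity inequalities of the endpoints with these weights gives
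$$cE_k\le\langle v(x_k),\exp_{x_k}^{-1}x^*\rangle\le C|v(x_k)|E_k^{1/p}.$$
With $\theta=1-2/p$, (10) becomes $E_{k+1}\le E_k-cE_k^{1+\theta}$. This implies $E_{k+1}^{-\theta}\ge E_k^{-\theta}+c\theta$. Therefore $E_k=O(k^{-p/(p-2)})$ and $d(x_k,x^*)=O(k^{-1/(p-2)})$.

Summing (10) from $k$ to $2k$ gives an index $i\le2k$ with $|v(x_i)|^2\le Ck^{-(2p-2)/(p-2)}$. Since $h_{x_i}(v_i)\ge-\frac12|v(x_i)|^2$, the bound on $k(\alpha)$ follows. □

**Theorem 3.5:** *Let $x^*\in\mathcal M$, let $j$ be an integer with $0\le j\le m(x^*)$, and fix $\beta$ and $\delta$. There is a $C^\infty$ convex RIVF with bounded level sets, having $x^*$ as a regular efficient point, for which a run of Algorithm 3.1 with exact directions satisfies*
$$d(x_k,x^*)\asymp k^{-1/(2j+2)},\qquad k(\alpha)\asymp\alpha^{-(j+1)/(2j+3)}.$$

**Proof:** Use (3) and Lemma 2.4 with $b(t)=Bt^p$ and $p=2j+4$. At $\gamma(\tau)$, the gradients are $b'(\tau)T\pm W(\tau)$, with $W\perp T$. Hence $v(\gamma(\tau))=-b'(\tau)T$, and the iterates stay on $\gamma$.

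Start at $\gamma(\tau_0)$ with $\tau_0>0$ small. Since $b''(0)=0$, the unit step is always accepted. Thus $x_k=\gamma(\tau_k)$, where $\tau_{k+1}=\tau_k-Bp\tau_k^{p-1}$ decreases to zero. Then $\tau_{k+1}^{2-p}-\tau_k^{2-p}\to Bp(p-2)$, so $\tau_k\asymp k^{-1/(p-2)}$. Finally, $-h(x_k)=\frac12b'(\tau_k)^2\asymp k^{-(2p-2)/(p-2)}$. □

**Remark 3.1:** A power rate common to all smooth convex problems with regular limit $x^*$ exists if and only if $m(x^*)<\infty$. On the homogeneous manifold of Example 2.3, the optimal rate is $k^{-1/6}$ at every point. On positive definite matrices of size at least two with the affine invariant metric, every point lies in a flat plane, so no such rate exists.

## 4. Exact penalty approach

Let $f,G_1,\dots,G_r$ be convex RIVFs. Following [1], consider
$$\min f(x)\quad\text{s.t.}\quad x\in\mathcal X=\{x\mid G_i(x)\preceq_{LU}0,\ i=1,\dots,r\}\tag{11}$$
and, for $l>0$, the penalized problem
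$$\min_{x\in\mathcal M}\ f(x)+l\sum_{i=1}^rG_i^+(x),\qquad G_i^+=\big[\max\{\underline G_i,0\},\max\{\overline G_i,0\}\big].\tag{12}$$
Efficiency for (11) is taken among feasible points. Slater's condition means that $\overline G_i(\hat x)\le-\sigma<0$ for some $\hat x$ and all $i$. We call a point *lost* if it is efficient for (11) but not for (12).

**Theorem 4.1:** *Assume Slater's condition. Suppose that $x^*$ minimizes $\underline f$ on $\mathcal X$ but not on $\mathcal M$, that $\underline f$ has a Lipschitz gradient near $x^*$, and that $m=m(x^*)<\infty$. Then, for large $l$, every lost point $x$ satisfies $d(x,x^*)\le Cl^{-1/(2m+3)}$.*

**Proof:** Let $x\ne x^*$ be lost, and let $y$ dominate it in (12). Then $y$ is infeasible, so $w=\sum_i\max\{\overline G_i(y),0\}>0$. Moreover,
$$\underline f(y)\le\underline f(x),\qquad\overline f(y)\le\overline f(x)-lw.$$
The point $y'$ at the fraction $\theta=w/(w+\sigma)$ of the way from $y$ to $\hat x$ is feasible. Put $C_0=\overline f(\hat x)-\underline f(x^*)+1$. Since $\overline f(x)\ge\underline f(x)\ge\underline f(x^*)$, for $l\ge2C_0/\sigma$ we obtain
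$$\underline f(y')-\underline f(x)\le\theta C_0,\qquad\overline f(y')-\overline f(x)\le\theta(C_0-l\sigma)\le-\theta l\sigma/2.\tag{13}$$

Let $a=\underline f(x)-\underline f(x^*)$ and $\rho=d(x,x^*)$. Because $x^*$ minimizes $\underline f$ on the convex set $\mathcal X$, Lemma 3.1 gives $a\ge c\min\{\rho^{2m+4},\rho\}>0$.

Take the point of $[y',x^*]$ with weights proportional to $a$ on $y'$ and $\theta C_0$ on $x^*$. It is feasible, and $\underline f\le\underline f(x)$ there. Efficiency of $x$ forces $\overline f\ge\overline f(x)$ there. By (13) and convexity,
$$al\sigma/2\le C_0\big(\overline f(x^*)-\overline f(x)\big)\le C\rho,$$
where the last step uses a subgradient of $\overline f$ at $x^*$. Hence $\min\{\rho^{2m+3},1\}\le C/l$. □

**Remark 4.1:** For real valued constraints, the second estimate in (13) also holds for $\underline f$, so no point is lost for large $l$. The loss in the next theorem is therefore caused by the width of the constraint.

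**Theorem 4.2:** *Let $x^*\in\mathcal M$ and let $j$ be an integer with $0\le j\le m(x^*)$. There is a $C^\infty$ convex problem (11) with one constraint, satisfying Slater's condition, in which $x^*$ minimizes $\underline f$ on $\mathcal X$ but not on $\mathcal M$. For every large $l$, this problem has a lost point $x$ with $d(x,x^*)\ge cl^{-1/(2j+3)}$.*

**Proof:** Take $\varphi_\pm$ from (3), extended by Lemma 2.4, with $b=Bt^p$ and $p=2j+4$. Define
$$f=\big[\varphi_+,\ \varphi_++d(\cdot,\gamma(1))^2\big],\qquad G=[\varphi_--1,\ \varphi_-].$$
Both $\varphi_+$ and $\varphi_-$ take negative values. The sum $\varphi_++\varphi_-$ is nonnegative and vanishes only at $x^*$, and $\underline f\ge\varphi_++\varphi_-$ on $\mathcal X$. This gives Slater's condition and the assertion about $x^*$.

We first claim that, for large $l$ and small $c_1>0$, every feasible $x$ with
$$\underline f(x)=2B\tau^p,\qquad0<\tau\le\tau_l:=c_1l^{-1/(p-1)},$$
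is dominated in (12). Such a point is near $x^*$, and its Fermi coordinate satisfies $t\le\tau$ by (3). Projection onto $\gamma$ then gives $\overline f(x)\ge(1-\tau)^2$. At $y=\gamma(2^{1/p}\tau)$, we have $G^+(y)=[0,2B\tau^p]$. The penalized value at $y$ is therefore
$$\big[\,2B\tau^p,\ (1-2^{1/p}\tau)^2+2B(l+1)\tau^p\,\big].$$
Its upper endpoint is less than $(1-\tau)^2$ if $c_1$ is small. This proves the claim.

Let $x_l$ minimize $\overline f$ on the compact convex set $\mathcal K=\{x\in\mathcal X\mid\underline f(x)\le2B\tau_l^p\}$. It is unique by strict convexity, and hence efficient for (11).

Fix a small $\eta>0$. Moving $\gamma(\eta\tau_l)$ a distance $O((\eta\tau_l)^p)$ towards a Slater point gives a feasible $z$ with $\underline f(z)\le C(\eta\tau_l)^p$. For small $\eta$, this point belongs to $\mathcal K$. For large $l$,
$$\overline f(x_l)\le\overline f(z)\le(1-\eta\tau_l)^2+C\tau_l^p\le\overline f(x^*)-\eta\tau_l.$$
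Since $\overline f$ is locally Lipschitz, $d(x_l,x^*)\ge c\tau_l$. In particular $\underline f(x_l)>0$, so $x_l$ is lost by the claim. □

## 5. Conclusions

At regular efficient points of convex interval valued problems, the best general error bounds are determined by the curvature of the manifold. The order $m$ governs smooth problems, steepest descent and the loss of efficient points under penalization. The order $\nu$ governs nonsmooth problems. Several questions remain open.

- Our estimates are asymptotic, and we have not determined the best constants.
- Theorem 3.5 concerns steepest descent only. We do not know the optimal exponent over all first-order methods as a function of $m$.
- We have not determined which pairs $(m,\nu)$ allowed by Lemma 2.1 occur in each dimension.
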